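# Exact backward sampling with recycled density estimators for partially observed stochastic differential equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many draws of an unbiased transition density estimator are needed by the online smoother of Gloaguen, Etienne and Le Corff. Its accept-reject mechanism takes a new draw at each trial, although one draw can be evaluated at every pair of particles. We give an algorithm which shares a pool of draws between particles, and whose outputs are still exactly independent with exactly the prescribed laws. For estimators with bounded relative error, the minimal expected number of draws for a sweep of accept-reject tests is, up to constants, the squared radius of the set of possible errors plus its Rademacher complexity. The second term can dominate, and the usual information inequalities do not detect it. All the backward indices can be sampled at no greater cost. For a smooth gradient diffusion observed with time step $\Delta$, an iteration with $N$ particles can be simulated exactly with $O(1+N\Delta^3)$ Brownian bridges instead of order $N\Delta$, and the order $N\Delta^3$ is optimal.

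## 1 Introduction

This paper is concerned with the backward step of online particle smoothers when the transition density of the hidden process can only be estimated. The hidden states are the values of a solution to a stochastic differential equation (SDE) at discrete times, and they are observed with noise. Likelihood inference in such models requires conditional expectations of additive functionals of these states.

The PaRIS algorithm [21] approximates these expectations as the observations arrive. At each time step, each of $N$ particles draws $\widetilde N$ indices from a backward kernel, by the accept-reject method of [5]. Gloaguen, Etienne and Le Corff [8] showed that this step remains exact when the density is replaced by a bounded unbiased estimator $\widehat q(x,y;\zeta)$, such as the generalized Poisson estimator (GPE) of [2, 7], with a new $\zeta$ at each trial. The device is also known as a Bernoulli race [6, 22]. They point out that drawing $\zeta$, which involves a Brownian bridge, is the expensive operation. The Metropolis and importance sampling variants of [9, 17] also use at least one draw per index. Dau and Chopin [3] show that rejection may have infinite expected cost, and avoid exact backward sampling by Markov chain moves or couplings.

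One value of $\zeta$, however, gives an estimate of the whole function $q$. This raises the following question. *How few draws of $\zeta$ suffice, if they may be shared between particles but the law of the smoother must not change at all?* Plain reuse is ruled out, since it makes the indices dependent.

The question belongs to the theory of Bernoulli factories [12, 20]. Lower bounds there rely on information inequalities [10, 19]. Recently, Li and Liu [16] obtained a sharp first-order bound, based on Kullback–Leibler divergences, for the number of observations needed to reproduce a statistical experiment exactly. The closest construction to ours is that of Lee, Tiberi and Zanella [15]. They recycle samples to estimate a product of $n$ expectations without bias, and need at least $n$ samples.

In this paper, we construct an unbiased estimator of the joint density of $n$ indices from a pool which may be much smaller than $n$. This estimator is signed in general. The key point (Lemma 2) is that it stays positive until a certain functional of the *outputs* exceeds a threshold, so that it can be sampled from up to that time. For a sweep of accept-reject tests the resulting cost is optimal up to constants, for every sample size and every law of $\zeta$. It contains a Rademacher complexity, which can exceed every two-point Kullback–Leibler bound by an arbitrarily large factor.

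Section 2 describes the algorithm. Section 3 gives the upper and lower bounds, and Section 4 applies them to Hölder classes and to the GPE. Appendix A contains the proofs.

## 2 The recycling algorithm

Given weighted particles $\{(\xi_k^j,\omega_k^j)\}_{j=1}^N$ and new particles $\{\xi_{k+1}^i\}_{i=1}^N$, the backward step draws, independently, $\widetilde N$ indices for each $i$ with probabilities
$$
\Lambda_k^N(i,j)\propto \omega_k^j\,q(\xi_k^j,\xi_{k+1}^i),\qquad 1\le j\le N. \tag{1}
$$
Write the estimator of $q$ as $\widehat q=\rho\,(1+\zeta)$, where $\rho$ is a known positive function. The auxiliary variable $\zeta$ is thus identified with a random function on a measurable space $\mathsf E$, here the set of pairs of particles. Let $\mathsf Z$ be the set of its possible values.

**H1** $\mathsf Z$ is a compact metric space of measurable functions on $\mathsf E$, and $z\mapsto z(e)$ is continuous for all $e$. Moreover $0\in\mathsf Z$, and there is $c\in(0,1)$ such that $|z(e)|\le c$ for all $z$ and $e$.

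When $\mathsf E$ is finite, the first sentence only asks that $\mathsf Z$ be closed. Let $\nu_1,\dots,\nu_n$ be known probability measures on $\mathsf E$, called *rows*, and put
$$
\Lambda_i^z(\mathrm de)=\frac{1+z(e)}{1+\nu_i[z]}\,\nu_i(\mathrm de).
$$
If $\zeta$ has law $P$, write $\bar z(e)=\int z(e)P(\mathrm dz)$. The backward step has $n=N\widetilde N$ rows. Those of particle $i$ give the pair $(j,i)$ a mass proportional to $\omega_k^j\rho(\xi_k^j,\xi_{k+1}^i)$, and $\Lambda^{\bar z}$ is then (1).

An *exact sampler* reads independent draws of $\zeta$ and may use its own randomness. For **every** law $P$ on $\mathsf Z$, it must stop almost surely and return $(J_1,\dots,J_n)$ with law $\bigotimes_i\Lambda_i^{\bar z}$. The number of draws read is denoted by $\mathcal N$. The mechanism of [8, Lemma 1] is an exact sampler with $\mathcal N\ge n$. Replacing it by another exact sampler leaves the law of the smoother unchanged, so its convergence results still apply.

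A *word* is a sequence $\mathbf e=(e_p,\dots,e_{p'})$ of outcomes for consecutive rows, and $\mathbf ee$ is the word extended by $e$. Its density with respect to $\bigotimes_i\nu_i$ is $G_{\mathbf e}(\bar z)$, where
$$
G_{\mathbf e}(z)=\prod_{i=p}^{p'}\frac{1+z(e_i)}{1+\nu_i[z]}.
$$
Set $\beta=c^{1/3}$. A *pool* with parameter $m>0$ consists of an integer $K$ with law
$$
\pi_m(r)=(1-\beta)\,\mathrm e^{-(m+\beta r)}\frac{(m+\beta r)^r}{r!},\qquad r\ge0,
$$
and of $K$ new draws $z_1,\dots,z_K$ of $\zeta$. Put $\alpha=(m+\beta K)^{-1}$, so that $\alpha\le 1/m$ and $\alpha K\le1/\beta$. For $B\subset\{1,\dots,K\}$, let $\partial_BG_{\mathbf e}$ be the mixed derivative of $G_{\mathbf e}(\sum_st_sz_s)$ in the variables $(t_s)_{s\in B}$ at $t=0$. Define
$$
F_{\mathbf e}(S)=\sum_{B\subset S}\alpha^{|B|}\,\partial_BG_{\mathbf e},\qquad F_{\mathbf e}=F_{\mathbf e}(\{1,\dots,K\}).
$$
This is the Poisson estimator of an exponential [2], applied to the differential operator in Taylor's formula. The Poisson law is replaced by $\pi_m$ to keep $\alpha K$ bounded.

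**Lemma 1.** *Assume H1. Then $\pi_m$ is a probability distribution with mean $m/(1-\beta)+\beta/(1-\beta)^2$. For every word, with $i$ the next row,*
$$
\mathbb E_P[F_{\mathbf e}]=G_{\mathbf e}(\bar z),\qquad \int F_{\mathbf ee}\,\nu_i(\mathrm de)=F_{\mathbf e}.
$$

*Proof.* See Appendix A.

To control the sign of $F_{\mathbf e}$, define
$$
\Sigma_{\mathbf e}(z_1,\dots,z_r)=\sum_{i=p}^{p'}\Big\{\prod_{s=1}^rz_s(e_i)-\prod_{s=1}^r\nu_i[z_s]\Big\},\qquad \sigma_r(\mathbf e)=\sup_{\mathsf Z^r}|\Sigma_{\mathbf e}|,
$$
$$
M(\mathbf e)=\sum_{r\ge1}r\beta^{-2(r-1)}\sigma_r(\mathbf e).
$$
Note that $M$ does not depend on the pool. It vanishes on the empty word, and one more letter increases it by at most $\mu=2\sum_{r\ge1}r\beta^{-2(r-1)}c^r<\infty$.

**Lemma 2.** *Assume H1 and $M(\mathbf e)\le(1-\beta)m/2$. Then, for every realization of the pool and all $s\in S\subset\{1,\dots,K\}$,*
$$
F_{\mathbf e}(S)\ge\beta F_{\mathbf e}(S\setminus\{s\})>0.
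$$

*Proof.* See Appendix A.

**Algorithm 1.** Set $i=1$ and $l=0$. While $i\le n$:

1. Draw a new pool with parameter $m=2(2^l+\mu)/(1-\beta)$, and let $\mathbf e$ be the empty word.
2. While $i\le n$ and $M(\mathbf e)\le2^l$, sample $J_i$ from $(F_{\mathbf ee}/F_{\mathbf e})\,\nu_i(\mathrm de)$, append it to $\mathbf e$, and increase $i$ by one.
3. Increase $l$ by one.

**Proposition 1.** *Under H1, Algorithm 1 is well defined and is an exact sampler.*

*Proof.* See Appendix A.

### Accept-reject tests

A *sweep of tests* is one trial of the accept-reject mechanism for each row. It draws $J_i\sim\nu_i$ and accepts with probability $(1+\bar z(J_i))/2$, which is $q/(2\rho)$ at the proposed pair, independently over $i$.

This is itself a problem of the above form. The space is $\mathsf E\times\{-1,1\}$, the rows are the products of the $\nu_i$ with the uniform law, and the functions are $(e,\varepsilon)\mapsto\varepsilon z(e)$. The value $\varepsilon=1$ means acceptance. When the $\nu_i$ are Dirac masses, the task is to produce $n$ independent coins with $n$ different unknown biases.

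The definition of $F_{\mathbf e}$ has $2^K$ terms, but for tests it need not be computed.

**Proposition 2.** *Assume H1. Given the numbers $\sigma_r(\mathbf e)$, each test in Algorithm 1 can be carried out exactly by a recursive routine. On average it makes at most two calls and $n+1$ evaluations of functions of the pool. It uses no further draw of $\zeta$.*

*Proof.* See Appendix A.

## 3 Complexity results

In the following definitions the $J_i\sim\nu_i$ are independent, and the $\varepsilon_i$ are independent uniform signs. Set
$$
\mathsf V=\sup_{z\in\mathsf Z}\sum_{i=1}^n\mathrm{Var}_{\nu_i}(z),\qquad \mathsf W=\mathbb E\sup_{z\in\mathsf Z}\Big|\sum_{i=1}^n\{z(J_i)-\nu_i[z]\}\Big|,
$$
$$
\mathsf W'=\mathbb E\sup_{z,z'\in\mathsf Z}\Big|\sum_{i=1}^n\nu_i[z']\{z(J_i)-\nu_i[z]\}\Big|.
$$
For the corresponding sweep of tests, $\mathsf W'$ vanishes and the first two quantities become
$$
\mathsf V^\star=\sup_{z\in\mathsf Z}\sum_{i=1}^n\nu_i[z^2],\qquad \mathsf W^\star=\mathbb E\sup_{z\in\mathsf Z}\Big|\sum_{i=1}^n\varepsilon_iz(J_i)\Big|.
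$$
Unless stated otherwise, $C$ denotes a constant which depends only on $c$ and may change from line to line.

**Lemma 3.** *Assume H1, and let $(J_1,\dots,J_n)$ have law $\bigotimes_i\Lambda_i^{\bar z}$. For all $p$,*
$$
\mathbb E\max_{p\le p'\le n}M(J_p,\dots,J_{p'})\le C(\mathsf V+\mathsf W+\mathsf W').
$$

*Proof.* See Appendix A.

**Theorem 1.** *Assume H1, and let $P$ be any law on $\mathsf Z$.*

*(i) Algorithm 1 satisfies $\mathbb E_P[\mathcal N]\le C(1+\mathsf V+\mathsf W+\mathsf W')$.*

*(ii) Every exact sampler satisfies $\mathbb E_P[\mathcal N]\ge\mathsf V/C$. If $\mathsf Z=-\mathsf Z$ and $\bar z=0$, it also satisfies $\mathbb E_P[\mathcal N]\ge\mathsf W$.*

*Proof.* See Appendix A.

For the tests, the two bounds match without any further assumption.

**Theorem 2.** *Assume H1, and let $P$ be any law on $\mathsf Z$. Every exact sampler for the sweep of tests satisfies*
$$
\mathbb E_P[\mathcal N]\ge(\mathsf V^\star+\mathsf W^\star)/C.
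$$
*Algorithm 1, applied either to the sweep of tests or to the original rows, satisfies*
$$
\mathbb E_P[\mathcal N]\le C(1+\mathsf V^\star+\mathsf W^\star).
$$

*Proof.* See Appendix A.

The order of the optimal cost is therefore the same for all $P$: it depends on the range of the estimator, and not on its variance. Also, the complete backward step costs no more than its first sweep of tests, up to constants.

Let $Q_P$ be the law of the sweep. The classical sequential lower bound on $\mathbb E_P[\mathcal N]$ is $\sup_{P'}\mathrm{KL}(Q_P\|Q_{P'})/\mathrm{KL}(P\|P')$. Bounding each divergence by a chi-square and using Pinsker's inequality gives
$$
\mathrm{KL}(Q_P\|Q_{P'})\le\frac{\sum_i\nu_i[(\bar z-\bar z')^2]}{1-c^2}\le\frac{2\mathsf V^\star}{1-c^2}\,\mathrm{KL}(P\|P').
$$
Hence this bound never detects $\mathsf W^\star$. That term is obtained by choosing the alternative law after seeing the output.

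## 4 Examples

### Bounded and Hölder errors

Consider $n$ tests at the points of a regular grid of $[0,1]^D$, and let $\delta\le1/2$.

If $\mathsf Z$ consists of all functions on the grid bounded by $\delta$, then $\mathsf V^\star=n\delta^2$ and $\mathsf W^\star=n\delta$. The optimal cost is of order $n\delta$, larger than the Kullback–Leibler bound by a factor of order at least $1/\delta$.

Suppose in addition that $|z(e)-z(e')|\le\delta|e-e'|^a$, with $0<a\le1$ and $a<D/2$. Then $\mathsf V^\star=n\delta^2$ still holds. Every sign pattern of amplitude $\delta n^{-a/D}/2$ belongs to $\mathsf Z$, so $\mathsf W^\star\ge\delta n^{1-a/D}/2$. The reverse inequality, up to a constant depending on $a$ and $D$, follows by chaining from the entropy bound for Hölder balls [24, Theorem 2.7.1]. Up to an additive constant, the optimal cost is therefore of order
$$
n\delta^2+\delta\,n^{1-a/D}.
$$
The second term dominates until $n$ reaches $\delta^{-D/a}$, which is exponential in the dimension.

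### The generalized Poisson estimator

Let $q$ be the transition density over time $\Delta$ of $\mathrm dX_t=\nabla A(X_t)\mathrm dt+\mathrm dW_t$ in $\mathbb R^d$.

**H2** $A$ is $d+4$ times continuously differentiable, and its derivatives of orders $1$ to $d+4$ are bounded.

The SINE model of [8] satisfies H2. Put $f=(\|\nabla A\|^2+\triangle A)/2$, choose $\mathsf L<\inf f$ and $\mathsf U\ge\sup f$, and set
$$
\psi=\frac{\mathsf U-f}{\mathsf U-\mathsf L},\qquad \lambda=(\mathsf U-\mathsf L)\Delta.
$$
We use the estimator GPE-1 of [7, 8], with the event that its Poisson variable vanishes integrated out. Let $\kappa$ be Poisson with mean $\lambda$, conditioned to be positive. Let the $U_j$ be uniform on $[0,1]$ and let $\mathsf b$ be a standard Brownian bridge, all independent. With $\varphi_\Delta$ the Brownian transition density, define
$$
\rho(x,y)=\varphi_\Delta(x,y)\,\mathrm e^{A(y)-A(x)-\mathsf U\Delta},
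$$
$$
\zeta(x,y)=(\mathrm e^\lambda-1)\prod_{j=1}^\kappa\psi\big((1-U_j)x+U_jy+\sqrt\Delta\,\mathsf b_{U_j}\big).
$$
Given the bridge, the mean of $1+\zeta$ is $\exp\int_0^\Delta(\mathsf U-f)$ along the path from $x$ to $y$. Girsanov's formula then gives $q=\rho(1+\bar z)$. Each draw of $\zeta$ requires one bridge. Let $\mathsf Z$ be the support of the law of $\zeta$, for the topology of locally uniform convergence.

Consider PaRIS with the bootstrap filter, and let $\phi_k^N$ be the weighted empirical measure at time $k$. Moving a selected particle $\xi$ according to $q(\xi,\cdot)$ is also a row, proportional to $\delta_\xi(\mathrm dx)\rho(x,y)\mathrm dy$. A complete iteration can thus be simulated by two runs of Algorithm 1, one for the moves and one for the backward step. In the next statement, expectations are taken given $\phi_k^N$.

**Theorem 3.** *Assume H2 and $\lambda\le\log(3/2)$. Then H1 holds with $c=1/2$.*

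*(i) For a constant $C'$ depending only on $d$, $A$, $\mathsf L$ and $\mathsf U$, the number of draws used by a complete iteration satisfies*
$$
\mathbb E[\mathcal N]\le C'\Big(1+N\widetilde N\Delta^3\,\phi_k^N\big[(1+\|x\|)^{8d+8}\big]\Big).
$$

*(ii) Let $(\phi_k^N)_{N\ge1}$ converge weakly to a law with a bounded continuous density $\chi$, not depending on $\Delta$. Under the actual law of $\zeta$, any exact samplers for the backward step satisfy*
$$
\liminf_{\Delta\to0}\,\liminf_{N\to\infty}\frac{\mathbb E[\mathcal N]}{N\widetilde N\Delta^3}\ge\frac1C\int\|\nabla f(y)\|^2\chi(y)\,\mathrm dy.
$$

*Proof.* See Appendix A.

The mechanism of [8] uses at least $N\widetilde N$ draws of GPE-1. Even if the bridge is skipped when the Poisson variable vanishes, it simulates on average at least $N\widetilde N(1-\mathrm e^{-\lambda})$ bridges, which is of order $N\widetilde N\Delta$. With recycling, and under a moment bound on the particles, a bounded expected number of bridges serves up to $\Delta^{-3}$ indices.

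## 5 Conclusions

The auxiliary variables of an unbiased density estimator can be shared between particles without changing the law of the smoother. The number needed for a sweep of tests is characterized up to constants, and the number needed for the backward step is determined in order of magnitude for the GPE at small time steps.

These results have limits. They count draws of $\zeta$, among samplers which are exact for all laws on $\mathsf Z$. They do not bound the work needed to compute $M$, and we make no claim of a shorter running time. The relative error of the estimator must be bounded as in H1. For general rows the two parts of Theorem 1 need not match, and we do not know whether the term $\mathsf W'$ is necessary.

## A Proofs

Throughout, $h=(1+c)/(1-c)$. All densities $\mathrm d\Lambda_i^z/\mathrm d\nu_i$ lie in $[1/h,h]$. By H1, all suprema may be restricted to countable sets.

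**Proof of Lemma 1.** We use the classical identity of Jensen [11]: for $0\le x<1/\beta$,
$$
\sum_{r\ge0}\frac{(m+\beta r)^r}{r!}\,(x\mathrm e^{-\beta x})^r=\frac{\mathrm e^{mx}}{1-\beta x}.
$$
At $x=1$ it shows that $\pi_m$ has mass one. Its logarithmic derivative at $x=1$ gives $(1-\beta)\mathbb E[K]=m+\beta/(1-\beta)$. A shift of the summation index gives
$$
\mathbb E\big[K(K-1)\cdots(K-r+1)\,\alpha^r\big]=\sum_{j\ge0}\pi_{m+\beta r}(j)=1.
$$

Let $g(t)=G_{\mathbf e}(t\bar z)$. If $|B|=r$, then $\partial_BG_{\mathbf e}$ is multilinear in $r$ independent draws, so its mean given $K$ is $g^{(r)}(0)$. Therefore
$$
\mathbb E_P[F_{\mathbf e}]=\sum_{r\ge0}\mathbb E\Big[\binom Kr\alpha^r\Big]g^{(r)}(0)=\sum_{r\ge0}\frac{g^{(r)}(0)}{r!}=G_{\mathbf e}(\bar z).
$$
To justify the exchange of sum and expectation, note that $|\partial_BG_{\mathbf e}|$ is at most the $r$-th derivative at zero of $\{(1+ct)/(1-ct)\}^n$. The Taylor series of this function converges at $t=1$.

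The last claim follows by differentiating the identity $\int G_{\mathbf ee}(z)\nu_i(\mathrm de)=G_{\mathbf e}(z)$. ∎

**Proof of Lemma 2.** We drop the subscript $\mathbf e$. For nonempty $B$, set
$$
w_B=\alpha^{|B|}\partial_B\log G=\alpha^{|B|}(-1)^{|B|-1}(|B|-1)!\;\Sigma\big((z_s)_{s\in B}\big).
$$
Leibniz's rule, applied to $\partial_sG=G\,\partial_s\log G$, gives for $s\in S$
$$
F(S)=F(S\setminus\{s\})+\sum_{B:\,s\in B\subset S}w_B\,F(S\setminus B). \tag{2}
$$
Thus $F$ is the partition function of a polymer model with signed weights, and we use Dobrushin's induction [4, 23]. If $|B|=r$, then $\alpha K\le1/\beta$ implies
$$
\binom{K-1}{r-1}|w_B|\le\alpha(\alpha K)^{r-1}\sigma_r\le\alpha\beta^{-(r-1)}\sigma_r. \tag{3}
$$
We have $F(\emptyset)=1$. Suppose that the claim holds for all sets smaller than $S$. Then
$$
0<F(S\setminus B)\le\beta^{-(|B|-1)}F(S\setminus\{s\})
$$
for each $B$ in (2). By (3), the sum in (2) is at most, in absolute value,
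$$
F(S\setminus\{s\})\;\alpha\sum_{r\ge1}\beta^{-2(r-1)}\sigma_r\le\frac Mm\,F(S\setminus\{s\})\le(1-\beta)F(S\setminus\{s\}).
$$
This proves the claim for $S$. ∎

**Proof of Proposition 1.** In step 2, $M(\mathbf ee)\le2^l+\mu=(1-\beta)m/2$ for every $e$. By Lemmas 1 and 2, the step samples from a probability measure. Each pool produces at least one output, so the algorithm stops.

Fix $l$ and the first row served by the pool. Call a word *terminal* if its proper prefixes satisfy $M\le2^l$, and if it either reaches row $n$ or satisfies $M>2^l$. This notion does not involve the pool.

Given the pool, the ratios in step 2 telescope, so a terminal word $\mathbf e$ is produced with density $F_{\mathbf e}$. The pool is independent of the past. By Lemma 1, the density given the past is therefore $G_{\mathbf e}(\bar z)$.

Every word of length $n$ splits in a unique way into terminal words for $l=0,1,\dots$. Multiplying their densities gives the density of $\bigotimes_i\Lambda_i^{\bar z}$. ∎

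**Proof of Proposition 2.** The routine below is in the spirit of the recursive sampler of [1]. Put $R_s(S)=F(S\setminus\{s\})/F(S)$, which lies in $(0,1/\beta]$ by Lemma 2. For tests, the next factor of $G$ is $1+\varepsilon z(e)$. By Leibniz's rule, step 2 draws $e\sim\nu_i$ and accepts with probability
$$
\tfrac12\Big\{1+\alpha\sum_{s=1}^Kz_s(e)R_s(\{1,\dots,K\})\Big\}.
$$
If $K=0$ this is $1/2$. Otherwise the sum may be replaced by $Kz_s(e)\widehat R_s$, where $s$ is uniform and $\widehat R_s$ is unbiased with $|\widehat R_s|\le1/\beta$. The result lies in $[0,1]$ because $c/\beta^2<1$.

By (2),
$$
R_s(S)=1-\sum_{B:\,s\in B\subset S}w_B\,\frac{F(S\setminus B)}{F(S)},
$$
and the last quotient is a product of $|B|$ ratios of the form $R$.

To define $\widehat R_s(S)$, choose $r\ge1$ with probability $p_r=\alpha\beta^{-2(r-1)}\sigma_r/(1-\beta)$. With the remaining probability, or if $r>|S|$, return $1$. Otherwise choose $B$ uniformly among the subsets of $S$ of size $r$ containing $s$. Estimate the $r$ ratios by independent recursive calls, and return
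$$
1-p_r^{-1}\binom{|S|-1}{r-1}w_B\prod\widehat R.
$$

The calls form a branching process with mean offspring at most $\sum_rrp_r\le1/2$. Its expected size is thus at most two. Computing $w_B$ takes at most $nr$ evaluations and is followed by $r$ calls, which gives the stated count.

By (3), the coefficient of the product is at most $(1-\beta)\beta^{r-1}$ in absolute value. Induction on the finite tree of calls gives $|\widehat R|\le1/\beta$. Finally, if $\eta$ is the largest bias over all $(S,s)$, the two recursions give $\eta\le(1-\beta)\sum_rrp_r\,\eta\le\eta/2$. Hence $\eta=0$. ∎

**Proof of Lemma 3.** We use two standard facts [14, Chapters 2 and 6]. For independent centered vectors, inserting independent signs changes the expected norm of the sum by a factor at most two. For independent symmetric vectors, the expected maximal norm of the partial sums is at most twice the expected norm of the full sum.

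We also use Maurer's contraction inequality [18]. If real functions $X_i$ and vector functions $\Psi_i$ on a countable set satisfy $|X_i(\theta)-X_i(\theta')|\le L\|\Psi_i(\theta)-\Psi_i(\theta')\|_2$, then
$$
\mathbb E\sup_\theta\sum_i\varepsilon_iX_i(\theta)\le\sqrt2\,L\;\mathbb E\sup_\theta\sum_{i,j}\varepsilon_{ij}\Psi_{i,j}(\theta). \tag{4}
$$

Fix $r$, and let $\|\cdot\|$ be the supremum norm over $\theta=(z_1,\dots,z_r)\in\mathsf Z^r$. For row $i$, write $a_s=z_s(J_i)$, $b_s=\nu_i[z_s]$ and $u_s=a_s-b_s$, and set $X_i=\prod_sa_s-\prod_sb_s$.

*The means.* Taylor's formula on the segment from $b$ to $a$ gives
$$
\Big|X_i-\sum_su_s\prod_{s'\ne s}b_{s'}\Big|\le c^{r-2}\sum_{s<s'}|u_su_{s'}|.
$$
Under $\Lambda_i^{\bar z}$,
$$
\mathbb E[u_s]=\frac{\mathrm{Cov}_{\nu_i}(z_s,\bar z)}{1+\nu_i[\bar z]},\qquad \mathbb E[u_s^2]\le h\,\mathrm{Var}_{\nu_i}(z_s).
$$
By convexity, $\sum_i\mathrm{Var}_{\nu_i}(\bar z)\le\mathsf V$. The Cauchy–Schwarz inequality yields, for all $\theta$,
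$$
\sum_i|\mathbb EX_i|\le Cr^2c^r\,\mathsf V. \tag{5}
$$

*The fluctuations.* Symmetrization and the maximal inequality give
$$
\mathbb E\max_{p'}\Big\|\sum_{i=p}^{p'}(X_i-\mathbb EX_i)\Big\|\le4\,\mathbb E\Big\|\sum_{i=1}^n\varepsilon_iX_i\Big\|.
$$
Since $\nu_i\ge h^{-1}\Lambda_i^{\bar z}$, a variable with law $\nu_i$ can be taken equal to $J_i$ when an independent Bernoulli variable $\delta_i$ of mean $1/h$ equals one. Apply Jensen's inequality to the signs with $\delta_i=0$, and then to the $\delta_i$. This shows that the last expectation is at most $h$ times its value when $J_i\sim\nu_i$, which we assume from now on.

Let $\Psi_i$ have coordinates $u_s$ and $u_sb_{s'}$, for $1\le s,s'\le r$. Write $\mathrm D$ for the difference between the values at $\theta$ and $\theta'$. We have
$$
X_i=\sum_su_s\prod_{s'<s}a_{s'}\prod_{s'>s}b_{s'},
$$
$$
|\mathrm Da_{s'}|\le|\mathrm Db_{s'}|+|\mathrm Du_{s'}|,\qquad |u_s|\,|\mathrm Db_{s'}|\le|\mathrm D(u_sb_{s'})|+|\mathrm Du_s|.
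$$
As $|a_s|,|b_s|\le c$ and $|u_s|\le2$, it follows that
$$
|\mathrm DX_i|\le Crc^r\|\mathrm D\Psi_i\|_1\le Cr^2c^r\|\mathrm D\Psi_i\|_2.
$$
Apply (4) given the $J_i$, and bound the supremum on the right by the sum over $j$ of the suprema. The coordinates of $\Psi_i$ are centered under $\nu_i$, so the signs can be removed. Since $X_i=0$ at $\theta=0$, absolute values cost a factor two at most. Thus
$$
\mathbb E\Big\|\sum_i\varepsilon_iX_i\Big\|\le Cr^4c^r(\mathsf W+\mathsf W'). \tag{6}
$$
Multiply (5) and (6) by $r\beta^{-2(r-1)}$ and sum over $r$. The series converges because $c/\beta^2=\beta<1$. ∎

**Proof of Theorem 1.** (i) Let $\Gamma$ be the bound of Lemma 3. By the proof of Proposition 1, given the past, pool $l$ produces a stopped sample of the target law. By Markov's inequality, it fails to reach row $n$ with probability at most $\Gamma2^{-l}$.

Let $l_0\ge0$ be the smallest integer with $2^{l_0}\ge4\Gamma$. Pool $l_0+j$ is then drawn with probability at most $4^{-j}$. The size of pool $l$ is independent of the event that it is drawn, and has mean at most $C2^l$ by Lemma 1. Summing over $l$ gives $\mathbb E_P[\mathcal N]\le C2^{l_0}\le C(1+\Gamma)$.

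(ii) Assume that $\mathbb E_P[\mathcal N]<\infty$. Fix $z\in\mathsf Z$ and $t\in(0,1)$. A sample from $(1-t)P+t\delta_z$ is obtained from a sample from $P$ by replacing each draw by $z$, independently, with probability $t$. Given the run under $P$, none of its draws is replaced with probability $(1-t)^{\mathcal N}$, and the two runs then coincide.

Exactness under both laws, followed by Jensen's inequality, gives for the output $J=(J_1,\dots,J_n)$
$$
\frac{G_J(\bar z+t(z-\bar z))}{G_J(\bar z)}\ge\mathbb E_P\big[(1-t)^{\mathcal N}\,\big|\,J\big]\ge(1-t)^{\mathbb E_P[\mathcal N|J]}. \tag{7}
$$
By continuity, this holds almost surely for all $(t,z)$ at once. In particular, $z$ may depend on $J$. Letting $t\to0$,
$$
\mathbb E_P[\mathcal N\,|\,J]\ge\sup_{z\in\mathsf Z}\Big\{-\frac{\mathrm d}{\mathrm dt}\Big|_{t=0}\log G_J(\bar z+t(z-\bar z))\Big\}. \tag{8}
$$
If $\bar z=0$, the expression in braces is $-\sum_i\{z(J_i)-\nu_i[z]\}$. If also $\mathsf Z=-\mathsf Z$, taking expectations gives $\mathbb E_P[\mathcal N]\ge\mathsf W$.

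For general $P$, take $t=1/2$ and a fixed $z$ in (7). Logarithms and expectations give
$$
\mathbb E_P[\mathcal N]\log2\ge\sum_i\mathrm{KL}\big(\Lambda_i^{\bar z}\,\big\|\,\Lambda_i^{(\bar z+z)/2}\big).
$$
Let $\|\Lambda^z-\Lambda^{z'}\|^2$ be the sum over $i$ of the squared $L^2(\nu_i)$ distances between the densities. The measure $\Lambda_i^{(\bar z+z)/2}$ is a mixture of $\Lambda_i^{\bar z}$ and $\Lambda_i^z$, with weight at least $1/(2h)$ on the latter. Moreover, $x\log(x/y)-x+y\ge(x-y)^2/(2h)$ for $x,y\in(0,h]$. Hence, for all $z\in\mathsf Z$,
$$
\|\Lambda^z-\Lambda^{\bar z}\|^2\le C\,\mathbb E_P[\mathcal N].
$$
Apply this at $z$ and at $0$, and use the triangle inequality. Since $\|\Lambda^z-\Lambda^0\|^2\ge\frac14\sum_i\mathrm{Var}_{\nu_i}(z)$, we obtain $\mathsf V\le C\,\mathbb E_P[\mathcal N]$. ∎

**Proof of Theorem 2.** Applied to the tests, Theorem 1 gives the upper bound and the lower bound $\mathsf V^\star/C$.

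Let $\epsilon_i\in\{-1,1\}$ be the decision of test $i$ and $J_i$ its proposal. The expression in braces in (8) equals
$$
\sum_i\eta_i\,(z-\bar z)(J_i),\qquad \eta_i=\frac{-\epsilon_i}{1+\epsilon_i\bar z(J_i)}.
$$
Given the proposals, the $\eta_i$ are independent and centered, and $|\eta_i|\ge1/2$. The term in $\bar z$ thus has mean zero.

Outside $(-1/2,1/2)$, a convex function $g$ lies above the line through its values at $\pm1/2$. Therefore $\mathbb Eg(\eta_i)\ge\mathbb Eg(\varepsilon_i/2)$ for a uniform sign $\varepsilon_i$. Replacing the $\eta_i$ one at a time and using $0\in\mathsf Z$,
$$
\mathbb E_P[\mathcal N]\ge\tfrac12\,\mathbb E\sup_z\sum_i\varepsilon_iz(J_i)\ge\tfrac14\mathsf W^\star.
$$

For the original rows, $\mathsf V\le\mathsf V^\star$. Symmetrization gives $\mathsf W\le2\mathsf W^\star$ and
$$
\mathsf W'\le2\,\mathbb E\sup_{z,z'}\Big|\sum_i\varepsilon_i\nu_i[z']z(J_i)\Big|.
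$$
Apply (4) with $\Psi_i=(\nu_i[z'],z(J_i))$. By Jensen's inequality, $\mathbb E\sup_{z'}|\sum_i\varepsilon_i\nu_i[z']|\le\mathsf W^\star$, so $\mathsf W'\le C\mathsf W^\star$. Theorem 1(i) completes the proof. ∎

**Proof of Theorem 3.** We have $0\le\psi\le\psi_+$ for some $\psi_+<1$. By Leibniz's rule, the derivatives of order at most $d+2$ of the product in $\zeta$ are bounded by $C'\kappa^{d+2}\psi_+^{\max(\kappa-d-2,0)}$, which is bounded in $\kappa$. The elements of $\mathsf Z$ therefore have weak derivatives up to that order bounded by $C'\Delta$. In particular, $\mathsf Z$ is compact by the Arzelà–Ascoli theorem.

Also $0\le\zeta\le\mathrm e^\lambda-1\le1/2$, and large values of $\kappa$ show that $0\in\mathsf Z$. Thus H1 holds.

(i) Write $e=(x,y)$. Let $\mathcal H$ be the Hilbert space of functions $g$ such that $g(e)(1+\|e\|^2)^{-(d+1)/2}$ belongs to the Sobolev space $H^{d+2}(\mathbb R^{2d})$. The weight and its derivatives are square integrable, so $\|z\|_{\mathcal H}\le C'\Delta$ on $\mathsf Z$.

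Since $H^{d+2}(\mathbb R^{2d})$ embeds in $C_b^1$, we can write $g(e)=\langle g,\Phi(e)\rangle_{\mathcal H}$, where
$$
\|\Phi(e)\|\le C'(1+\|e\|)^{d+1},\qquad \|\Phi(e)-\Phi(e')\|\le C'\|e-e'\|(1+\|e\|+\|e'\|)^{d+1}.
$$
Put
$$
\mathsf S=\sum_i\big(1+\|\nu_i[\Phi]\|^2\big)\,\nu_i\big[\|\Phi-\nu_i[\Phi]\|^2\big].
$$
Use the Cauchy–Schwarz inequality and the orthogonality of independent centered terms, in $\mathcal H$ for $\mathsf V$ and $\mathsf W$, and in $\mathcal H\otimes\mathcal H$ for $\mathsf W'$. This gives
$$
\mathsf V\le C'\Delta^2\mathsf S,\qquad \mathsf W+\mathsf W'\le C'\Delta\sqrt{\mathsf S}.
$$
By Theorem 1(i), the expected cost given the rows is at most $C'(1+\Delta^2\mathsf S)$.

In each row, forward or backward, one coordinate of $e$ has a fixed value $x_i$. Compare $\Phi(e)$ with $\Phi(x_i,x_i)$, and set $\ell(e)=(1+\|e\|)^{2d+2}$. The $i$-th term of $\mathsf S$ is at most
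$$
C'\nu_i[\ell]\,\nu_i[\|x-y\|^2\ell]\le C'\nu_i[\ell^2]\,\nu_i[\|x-y\|^4]^{1/2}\le C'\nu_i\big[\Delta\ell^4+\Delta^{-1}\|x-y\|^4\big].
$$
Now $\nu_i\le3\Lambda_i^{\bar z}$. Averaged over the selected ancestor or the new particle, $\Lambda_i^{\bar z}$ equals $\phi_k^N(\mathrm dx)q(x,y)\mathrm dy$. As the drift is bounded, $\mathbb E\|X_\Delta-X_0\|^4\le C'\Delta^2$, and the higher moments of the increment are bounded. Hence
$$
\mathbb E[\mathsf S]\le C'N\widetilde N\Delta\;\phi_k^N\big[(1+\|x\|)^{8d+8}\big]
$$
for each of the two runs, which proves (i).

(ii) Taking $\kappa=1$ and $U_1\to0$ shows that $(x,y)\mapsto(\mathrm e^\lambda-1)\psi(x)$ belongs to $\mathsf Z$. As $\mathrm e^\lambda-1\ge(\mathsf U-\mathsf L)\Delta$,
$$
\mathsf V\ge\Delta^2\sum_i\mathrm{Var}_{\nu_i}(f(x)).
$$
Let $\nu_y^N(\mathrm dx)\propto\phi_k^N(\mathrm dx)\rho(x,y)$. Each new particle has density $\phi_k^N[q(\cdot,y)]\ge\phi_k^N[\rho(\cdot,y)]$. By Theorem 1(ii),
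$$
\frac{\mathbb E[\mathcal N]}{N\widetilde N\Delta^3}\ge\frac1C\int\phi_k^N[\rho(\cdot,y)]\;\Delta^{-1}\mathrm{Var}_{\nu_y^N}(f)\,\mathrm dy.
$$
The functions $\rho(\cdot,y)$ and $f$ are bounded and continuous. As $N\to\infty$, the integrand therefore converges to the same expression with $\chi$ in place of $\phi_k^N$.

Fix $y$ with $\chi(y)>0$ and substitute $x=y+\sqrt\Delta\,v$. Since $A$ and $f$ are Lipschitz and $\chi$ is bounded, dominated convergence shows that this expression tends to $\chi(y)\|\nabla f(y)\|^2$ as $\Delta\to0$. Two applications of Fatou's lemma complete the proof. ∎
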